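# Superconvergence and Recovery A Posteriori Error Estimates for Elliptic Optimal Control Problems with Degenerate Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear elliptic control problems on convex polytopes, with constant pointwise bounds and a convex control cost $\int j(u)$ that need not be strongly convex. Controls are piecewise constant on a mesh of size $h_U$, and states are piecewise linear on a mesh of size $h$. Suppose that $j$ is piecewise smooth and that $j''$ vanishes at finitely many points, like a power with exponent at most $r-2$. With $\gamma=1/(r-1)$, we prove that the discrete control lies within $O(h_U^{\gamma+1/2}+(h+h_U)^{2\gamma})$ of the $L^2$-projection of the exact control, with no condition on the active set. For $r=2$ this is the estimate of Chen, Fu, Liu, Dai and Wei. For $r>2$ its order is optimal, uniformly over bounded data.

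For a nonconstant optimal control, quasi-uniform control meshes and $h\le Ch_U$, the patch recovery estimator is asymptotically exact in $L^2$ if $r<3$. For every $r>3$ we give a one-dimensional example in which it is not. Under the same conditions on the control and the meshes, recovery of $F(u_h)$, where $F'=\sqrt{j''}$, is asymptotically exact for the error in $F(u)$ whenever $j''>0$ almost everywhere and $j$ is strongly convex at infinity.

*Mathematics subject classification:* 49J20, 65N15, 65N30.

*Key words:* Degenerate convex cost, Control constraints, Finite element approximation, Superconvergence, Recovery operator, Asymptotic exactness.

## 1. Introduction

A piecewise constant approximation of an optimal control is often much closer to a projection of the exact control than to the control itself. Meyer and Rösch [15] used this effect to obtain second order after post-processing for quadratic costs. Hinze [11] reached the same order by leaving the control undiscretized. Li, Liu and Yan [13] combined superconvergence with the patch recovery of Zienkiewicz and Zhu [20] to construct error estimators. This approach was carried over to general smooth, strongly convex costs by Chen, Fu, Liu, Dai and Wei [5], and to parabolic problems in [18]. Analyses of this type usually assume that the elements cut by the boundary of the active set have small total measure; see also [3, 19].

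Less is known without strong convexity. Error bounds are available for $L^r$ costs under gradient constraints [10] and for problems that are affine in the control [12]. We are not aware of a superconvergence or recovery theory for costs such as $\int|u|^r$ with $r>2$. The computations in [5] use a quartic cost, which the theorems of that paper exclude.

We consider the problem

$$\min_{u\in K}\Big\{g(y)+\int_{\Omega_U}j(u)\Big\},\qquad K=\{v\in L^2(\Omega_U):\ v(x)\in I\text{ a.e.}\},\tag{1.1}$$

$$-\operatorname{div}(A\nabla y)+a_0y=f+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.2}$$

Here $I$ is a closed interval with nonempty interior. The domains are bounded polytopes in $\mathbb R^n$, $n\le3$, with $\Omega$ convex and $\Omega_U$ connected and Lipschitz. The matrix $A$ is symmetric, Lipschitz and uniformly positive definite, $0\le a_0\in L^\infty(\Omega)$, and $f\in L^2(\Omega)$. The functional $g$ is convex with Lipschitz derivative, and $B^*$ preserves $H^1$ and $H^2$ regularity. Section 2 gives the precise assumptions.

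Let $\pi$ be the $L^2$-projection onto piecewise constants. The main estimate of [5, Theorem 3.1] is

$$\|u_h-\pi u\|_{0,\Omega_U}\le C\big(h_U^{3/2}+h^2\big).\tag{1.3}$$

It assumes that $j''\ge c>0$, that $j'''$ is bounded, and that the cut elements have measure $O(h_U)$. We allow $j$ to have kinks and to degenerate like $|u|^r$ (Definition 2.1), and we drop the measure condition. With $\gamma=1/(r-1)$ we prove

$$\|u_h-\pi u\|_{0,\Omega_U}\le C\big(h_U^{\gamma+1/2}+(h+h_U)^{2\gamma}\big),\tag{1.4}$$

which is (1.3) when $r=2$. In the variable $F(u)$, where $F'=\sqrt{j''}$, the order is $1+\gamma/2$, so superconvergence persists for every $r$. If $g$ is strongly convex, the state converges in $L^2$ with order $1+\gamma$. For $r>2$, examples show that these orders are optimal. The example for the term $(h+h_U)^{2\gamma}$ uses bounded data that depend on the mesh.

We then turn to recovery, for nonconstant $u$, quasi-uniform control meshes and $h\le Ch_U$. The estimator of [5] remains asymptotically exact for $r<3$, but can fail for each $r>3$, including the quartic case. The same recovery applied to $F(u_h)$ is asymptotically exact for the error in $F(u)$. This last result needs only that $j''>0$ a.e. and that $j$ is strongly convex at infinity.

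Several ideas come from earlier work. The variable $F$ is the analogue of the quasi-norm, or natural distance, for the $p$-Laplacian [2]; see [4] for recovery in that setting and [8] for recent developments. Our comparison control is a variant of the centroid interpolant of [15], and the error equation is tested as in [11]. Integration by parts across level sets is familiar from the regularity theory of positive parts and square roots [14, 16]. The main new tool is the weighted inequality (3.5). It bounds the consistency error near a degenerate level set by the error in $F$ away from that set.

Section 2 describes the assumptions and the discretization. Superconvergence is proved in Section 3 and applied to recovery in Section 4. Section 5 contains the lower bounds and the counterexample, and Section 6 discusses what remains open.

Norms $\|\cdot\|$ and $\|\cdot\|_1$ without a domain are those of $L^2(\Omega_U)$ and $H^1(\Omega_U)$, and $\int$ means $\int_{\Omega_U}$. The constants $c,C>0$ are independent of the mesh sizes.

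## 2. Finite Element Approximation of the Control Problem

The following assumptions hold throughout.

- **(A1)** $B:L^2(\Omega_U)\to L^2(\Omega)$ is linear and bounded. Its adjoint is bounded from $H_0^1(\Omega)$ to $H^1(\Omega_U)$ and from $H^2(\Omega)\cap H^1_0(\Omega)$ to $H^2(\Omega_U)$.
- **(A2)** $g$ is convex and differentiable on $L^2(\Omega)$, and $g'$ has Lipschitz constant $L>0$.
- **(A3)** $j:I\to\mathbb R$ is continuous and convex, $j''>0$ a.e., and $j''\ge c$ a.e. outside a bounded set.

Assumption (A1) holds, for instance, when $\Omega_U\subset\Omega$ and $B$ is extension by zero. It takes the place of the $W^{1,\infty}$ hypotheses of [5]. In (A3), $j''$ is the pointwise derivative of the monotone right derivative $j'$, so no smoothness is assumed. Rates require more structure.

**Definition 2.1.** *Let $r\ge2$. We say that $j$ has order $r$ if $I$ can be divided into finitely many intervals, inside each of which $j$ is $C^2$, $j''>0$, and one of the following holds.*

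*(a) $(j'')^{-1/2}$ has bounded variation on bounded subsets of the interval.*

*(b) The interval is bounded, $j$ is $C^3$ inside it, and for some $m\in(2,r]$,*
$$c\,t^{m-2}\le j''\le Ct^{m-2},\qquad |j'''|\le Ct^{m-3},$$
*where $t$ is the distance to a fixed endpoint of the interval.*

*In this case we put $\gamma=1/(r-1)$.*

The costs of [5] have order 2. The cost $|v-v_0|^r+\lambda|v|$, with $\lambda\ge0$, has order $r$. A strictly convex function that is analytic near a compact $I$ has finite order.

Define
$$\Phi(s)=\operatorname*{argmin}_{v\in I}\{j(v)-sv\},\qquad s\in\mathbb R.\tag{2.1}$$
This function is continuous and nondecreasing. By strict convexity and coercivity, (1.1)–(1.2) has a unique solution. With $a(y,v)=\int_\Omega (A\nabla y\cdot\nabla v+a_0yv)$, the optimality conditions are

$$a(y,v)=(f+Bu,v),\qquad a(v,p)=(g'(y),v),\qquad u=\Phi(q),\quad q:=-B^*p,\tag{2.2}$$
for all $v\in H_0^1(\Omega)$. We have $y,p\in H^2(\Omega)$ by [9]. Hence $q\in H^2(\Omega_U)\subset C(\bar\Omega_U)$.

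Let $T^h$ and $T_U^h$ be conforming, shape regular simplicial meshes of $\Omega$ and $\Omega_U$, with maximal diameters $h$ and $h_U$. We put $h_*=h+h_U$ and assume $h_*\le1$. In lemmas and proofs we abbreviate $k=h_U$. For each $\tau\in T_U^h$, fix a patch $\omega_\tau$ that contains all elements touching $\tau$ and is a face-connected union of a uniformly bounded number of closed elements.

Let $V^h\subset H_0^1(\Omega)$ be the linear finite element space on $T^h$. We minimize (1.1) over the piecewise constant functions in $K$, with the state equation discretized in $V^h$. The unique solution satisfies

$$a(y_h,v_h)=(f+Bu_h,v_h),\qquad a(v_h,p_h)=(g'(y_h),v_h),\qquad u_h=\Phi(\pi q_h),\quad q_h:=-B^*p_h,\tag{2.3}$$
for all $v_h\in V^h$. The elliptic projections $\hat y_h,\hat p_h\in V^h$ of $y,p$ satisfy [6]
$$\|y-\hat y_h\|_{0,\Omega}+\|p-\hat p_h\|_{0,\Omega}\le Ch^2.\tag{2.4}$$

The measure $d\Phi$ is the image under $j'$ of Lebesgue measure on $I$. If a function is differentiable on a set and maps it to a null set, then its derivative vanishes a.e. on that set [17]. Hence (A3) implies that $\Phi$ is locally absolutely continuous.

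Near each of $\pm\infty$, the function $\Phi$ either has a finite limit or is Lipschitz. It is therefore uniformly continuous. Its modulus of continuity $\mu$ satisfies $\mu(\lambda t)\le(1+\lambda)\mu(t)$ for $\lambda,t>0$.

Set
$$F(v)=\int_{\Phi(0)}^v\sqrt{j''(t)}\,dt,\qquad W=F\circ\Phi.$$
Since $j''(\Phi(s))\Phi'(s)=1$ whenever $0<\Phi'(s)<\infty$, a change of variables gives $W(s)=\int_0^s\sqrt{\Phi'(t)}\,dt$. By the Schwarz inequality,
$$|W(s)-W(t)|^2\le(\Phi(s)-\Phi(t))(s-t).\tag{2.5}$$

**Lemma 2.1.** *Let $j$ have order $r$. There are finitely many variables $t_i=\pm(s-z_i)$, exponents $\beta_i\in[\gamma,1)$, $i\ge1$, and a number $t_*>0$ such that*
$$\Phi'(s)\ge c\,t_i^{\beta_i-1}\qquad\text{for }0<t_i<2t_*.\tag{2.6}$$
*Each $\Psi\in\{\Phi,W\}$ splits as $\Psi=\Psi_0+\sum_{i\ge1}\Psi_i$. Here $\Psi_0$ is Lipschitz, $\Psi_0'$ has locally bounded variation, and*
$$\Psi_i=0\ \text{ for }t_i\le0,\qquad |\Psi_i^{(l)}|\le Ct_i^{\alpha_i-l}\ \text{ for }t_i>0,\quad l=0,1,2,\tag{2.7}$$
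*with $\alpha_i=\beta_i$ for $\Phi$ and $\alpha_i=(1+\beta_i)/2$ for $W$. Moreover, $\mu(t)\le Ct^\gamma$ for $t\le1$, and*
$$|\Phi(s)-\Phi(t)|\le C\big(|W(s)-W(t)|+|W(s)-W(t)|^{2\gamma/(1+\gamma)}\big).\tag{2.8}$$

*Proof.* On the image under $j'$ of an interval of Definition 2.1, $\Phi$ is the inverse of $j'$. On each of the finitely many remaining intervals it is constant. In case (a), $W'=(j''\circ\Phi)^{-1/2}$ and $\Phi'=(W')^2$ are bounded, using also (A3), and have bounded variation on bounded sets.

For the $i$th interval of type (b), let $z_i$ be the limit of $j'$ at the distinguished endpoint, and let $\beta_i=1/(m-1)$. The distance from $\Phi(s)$ to that endpoint is comparable to $t_i^{\beta_i}$. From $\Phi'=1/j''(\Phi)$ and $\Phi''=-j'''(\Phi)/j''(\Phi)^3$ we get
$$c\,t_i^{\beta_i-1}\le\Phi'\le Ct_i^{\beta_i-1},\qquad|\Phi''|\le Ct_i^{\beta_i-2}.$$
The same bounds follow for $W$, with exponent $(1+\beta_i)/2$. For $t_i>0$ put $\Psi_i=\chi(t_i)(\Psi-\Psi(z_i))$, where $\chi$ is a smooth cutoff of small support that equals 1 near 0. This gives the splitting and the bound on $\mu$.

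It suffices to check (2.8) on each interval. In case (a), use $\Phi'\le CW'$. In case (b), integrate the bounds on $\Phi'$ and $W'$ and use $|b^\vartheta-d^\vartheta|\le|b-d|^\vartheta$ for $b,d\ge0$, with $\vartheta=2\beta_i/(1+\beta_i)$. □

## 3. Superconvergence Analysis

We first bound the local oscillation of $q$ by a function in $H^1$. This will allow us to integrate by parts instead of counting cut elements.

**Lemma 3.1.** *There are functions $\rho$ and $M$ with $\|\rho\|_1+\|M\|\le C$ such that, a.e.,*
$$k+|\nabla q|\le\rho\le C\Big(\frac{|\nabla q|^2}{\rho}+kM\Big),\qquad 1+|\nabla\rho|+|D^2q|\le M.\tag{3.1}$$
*With $\delta:=k\rho$, for a.e. $x\in\tau$,*
$$\operatorname*{osc}_{\omega_\tau}q<\delta(x),\qquad\inf_{\ell\text{ affine}}\|q-\ell\|_{L^\infty(\omega_\tau)}\le k^2M(x).\tag{3.2}$$

*Proof.* Put $h_\tau=\operatorname{diam}\tau$ and $m_\tau=|\tau|^{-1/2}|q|_{2,\omega_\tau}$. Let $\tilde m_\tau$ be the maximum of $m_{\tau'}$ over the elements $\tau'$ touching $\tau$. As $n\le3$, the Bramble–Hilbert lemma [7] gives an affine $\ell_\tau$ with
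$$\|q-\ell_\tau\|_{L^\infty(\omega_\tau)}+h_\tau|\tau|^{-1/2}|q-\ell_\tau|_{1,\omega_\tau}\le Ch_\tau^2m_\tau.$$
If $\tau'$ touches $\tau$, then $\tau\subset\omega_\tau\cap\omega_{\tau'}$, so $|\nabla\ell_\tau-\nabla\ell_{\tau'}|\le Ch_\tau\tilde m_\tau$.

Let $\sigma$ be the continuous piecewise linear function with nodal values
$$\sigma(z)=\max_{\tau'\ni z}\big(|\nabla\ell_{\tau'}|+h_{\tau'}m_{\tau'}\big).$$
On $\tau$ we have
$$\operatorname*{osc}_{\omega_\tau}q\le C_1k\sigma,\qquad\big|\sigma-|\nabla\ell_\tau|\big|\le Ch_\tau\tilde m_\tau,\qquad|\nabla\sigma|\le C\tilde m_\tau.$$
Take $\rho=C_1\sigma+|\nabla q|+k$ and, for a large constant $C_2$,
$$M|_\tau=C_2\big(1+\tilde m_\tau+|D^2q|+h_\tau^{-1}|\nabla(q-\ell_\tau)|\big).$$
Finite overlap of the patches gives $\|M\|\le C$. Also $\rho\le C|\nabla q|+kM$, and Young's inequality turns this into the upper bound for $\rho$ in (3.1). The other assertions follow directly. □

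Note that $k^2\le\delta\le\rho^2$. The next lemma replaces the measure condition of [5].

**Lemma 3.2.** *Let $z\in\mathbb R$, $s=\pm(q-z)$, $\theta=s/\delta$ and $0<\beta<1$. Define*
$$P_\beta=\delta^\beta(2+\theta)^{\beta-2}\ \text{ where }\theta>-1,\qquad P_\beta=0\ \text{ elsewhere}.$$
*For $v\in H^1(\Omega_U)$, put $\tilde v=\min(|v|,\delta)$. Then, uniformly in $z$,*
$$\int\frac{\delta|v|}{1+\theta^2}\le Ck^2\|v\|_1,\tag{3.3}$$
$$\int P_\beta|v|\le C\big(k^{1+\beta}\|v\|_1+k^{2\beta}\|v\|\big),\tag{3.4}$$
$$\int P_\beta\tilde v\le Ck^{1+\beta}\Big(\|v\|_1+k^{1+\beta}+\big\|s^{(\beta-1)/2}\tilde v\big\|_{L^2(\{s>2\delta\})}\Big).\tag{3.5}$$

*Proof.* We have
$$\nabla\theta\cdot\nabla s=\frac{|\nabla q|^2}{\delta}-\theta\,\frac{\nabla\rho\cdot\nabla s}{\rho},$$
and the last term is at most $|\theta|M$ in absolute value. Both vector fields below belong to $H^1$, since for fixed $k$ they and their gradients are bounded by a multiple of $\rho+M$.

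For $X_0=k^2\arctan(\theta)\nabla s$, (3.1) gives
$$\frac{\delta}{1+\theta^2}\le C\operatorname{div}X_0+Ck^2M.$$
Multiply by $|v|$ and integrate by parts. Since $|X_0|\le Ck^2|\nabla q|$, the trace theorem yields (3.3).

Next let $\Theta(t)=\int_{-1}^t(2+\xi)^{\beta-2}d\xi$ for $t>-1$, and $\Theta(t)=0$ otherwise. The functions $\Theta$, $\Theta'$ and $t\Theta'(t)$ are bounded. Put
$$Z=(\rho^2+|s|)^{(\beta-1)/2},\qquad X=k^{1+\beta}\Theta(\theta)Z\nabla s,\qquad S=k^{1+\beta}ZM\,\mathbf 1_{\{\theta>-1\}}.$$
Since $|\nabla Z|\le2ZM/\rho$,
$$\Big|\operatorname{div}X-k^\beta\Theta'(\theta)Z\frac{|\nabla q|^2}{\rho}\Big|\le CS.$$

Consider a point with $\theta>-1$. If $|s|\le\rho^2$, then
$$\delta^\beta\le Ck^\beta Z\rho\le Ck^\beta Z\big(|\nabla q|^2/\rho+kM\big).$$
Otherwise $s>\rho^2\ge\delta$, and
$$P_\beta\le\delta^{1+\beta}/s\le k^{1+\beta}s^{(\beta-1)/2}\le CS.$$
Consequently, a.e. in $\Omega_U$,
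$$P_\beta\le C\operatorname{div}X+CS.\tag{3.6}$$
We have $|X|\le Ck^{1+\beta}\rho^\beta\le Ck^{1+\beta}(1+\rho)$ and $S\le k^{2\beta}M$. Testing (3.6) with $|v|$ and using the trace theorem proves (3.4).

For (3.5), test with $\tilde v$. Since $|\nabla\tilde v|\le|\nabla v|+\tilde vM/\rho$ and $|X|M/\rho\le CS$, we obtain
$$\int P_\beta\tilde v\le Ck^{1+\beta}\|v\|_1+C\int S\tilde v.$$
On $\{s>2\delta\}$, use $Z\le s^{(\beta-1)/2}$ and the Schwarz inequality. This gives the last term of (3.5).

On $\{-\delta<s\le2\delta\}$ we have $\delta^\beta\le16P_\beta$. Distinguishing whether or not $k^2M\le\epsilon\delta$, we find there
$$S\tilde v\le k^2M\delta^{\beta-1}\tilde v\le16\epsilon P_\beta\tilde v+\epsilon^{-\beta}(k^2M)^{1+\beta}.$$
For small fixed $\epsilon$, the first term is absorbed on the left. The second has integral at most $Ck^{2+2\beta}$. □

For a continuous function $\Psi$, define the piecewise constant functions
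$$\Gamma_\Psi=|\Psi(\pi q)-\pi\Psi(q)|,\qquad\Lambda_\Psi|_\tau=\inf_{\ell\text{ affine}}\|\Psi(q)-\ell\|_{L^\infty(\omega_\tau)}.$$
The first is the consistency error of the control discretization. The second will bound the recovery error.

**Lemma 3.3.** *If $\Psi\in H^1_{\rm loc}(\mathbb R)$, then $\|\Gamma_\Psi\|+\|\Lambda_\Psi\|=o(k)$. If $j$ has order $r$, then*
$$\|\Gamma_\Phi\|+\|\Lambda_\Phi\|\le C(k^{\gamma+1/2}+k^{2\gamma}),\qquad\|\Gamma_W\|+\|\Lambda_W\|\le Ck^{1+\gamma/2}.\tag{3.7}$$

*Proof.* Both quantities are subadditive in $\Psi$. Fix a compact interval $Q$ containing the range of $q$ in its interior. For $x\in\tau$, the interval $J=q(\omega_\tau)$ lies within distance $\delta(x)$ of $q(x)$. By (3.2), every affine $\lambda:\mathbb R\to\mathbb R$ gives
$$\Gamma_\Psi\le2\|\Psi-\lambda\|_{L^\infty(J)},\qquad\Lambda_\Psi\le\|\Psi-\lambda\|_{L^\infty(J)}+|\lambda'|\min(\delta,k^2M).\tag{3.8}$$

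For the first assertion, write $\Psi=\psi+\eta$, with $\psi$ smooth and $\|\eta'\|_{L^2(Q)}\le\epsilon$. Taking for $\lambda$ the tangent at $q(x)$ gives $\Gamma_\psi+\Lambda_\psi\le C_\epsilon(\delta^2+k^2M)$. This has norm at most $C_\epsilon k^2$, because $H^1\subset L^4$. A constant $\lambda$ gives
$$(\Gamma_\eta+\Lambda_\eta)^2\le C\delta\int_Q|\eta'(z)|^2\mathbf 1_{\{|q-z|\le\delta\}}\,dz.$$
By (3.3) with $v=1$, the integral over $\Omega_U$ is at most $C\epsilon^2k^2$. The first assertion follows.

For (3.7), use the splitting of Lemma 2.1. Let $\nu$ be the finite measure $|\Psi_0''|$ on $Q$. A one-sided tangent at $q(x)$ gives
$$\Gamma_{\Psi_0}\le2\delta\int_Q\mathbf 1_{\{|q-z|\le\delta\}}\,d\nu(z).\tag{3.9}$$
The same bound holds for $\Lambda_{\Psi_0}$ after adding $Ck^2M$. The Schwarz inequality for $\nu$ and (3.3) with $v=\delta$ show that both norms are $O(k^{3/2})$.

For $i\ge1$, put $s=\pm(q-z_i)$ and $\alpha=\alpha_i$. Take $\lambda=0$ if $s(x)\le2\delta(x)$, and the tangent at $q(x)$ otherwise. Then (2.7) yields
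$$\Gamma_{\Psi_i}\le CP_\alpha,\qquad\Lambda_{\Psi_i}\le CP_\alpha+C(k^2M)^\alpha.\tag{3.10}$$
Now $P_\alpha^2\le C\delta^{2\alpha}/(1+\theta^2)$. Considering $\alpha\ge1/2$ and $\alpha<1/2$ separately, we also have
$$\delta^{2\alpha-1}\le k^{2\alpha-1}(1+\rho)+k^{4\alpha-2}.$$
Thus (3.3) gives $\|P_\alpha\|^2\le C(k^{2\alpha+1}+k^{4\alpha})$. Since $\alpha\ge\gamma$ for $\Phi$ and $\alpha\ge(1+\gamma)/2$ for $W$, (3.7) follows. □

We now compare $u_h$ with $\Phi(\pi q)$. Put
$$w=B^*(\hat p_h-p_h),\qquad\zeta=B^*(p-\hat p_h),\qquad d=\pi w+\pi\zeta=\pi q_h-\pi q,$$
$$E=\|W(\pi q_h)-W(\pi q)\|,\qquad Y=\|g'(y)-g'(y_h)\|_{0,\Omega}.$$
The co-state equations, (A1) and (2.4) imply
$$\|w\|_1\le C\|\hat p_h-p_h\|_{1,\Omega}\le CY,\qquad\|w-\pi w\|\le CkY,\qquad\|\zeta\|\le Ch^2.\tag{3.11}$$

**Lemma 3.4.** *With $\tilde w=\min(|w|,\delta)$,*
$$E^2+Y^2\le C\int\Gamma_\Phi\tilde w+C\big(h^4+h^2\mu(h^2)+k^2\mu(k)^2\big).\tag{3.12}$$

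*Proof.* By the Baillon–Haddad theorem [1], (A2) implies $(g'(y)-g'(y_h),y-y_h)\ge Y^2/L$. Hence
$$\int(u_h-u)w=a(y_h-\hat y_h,\hat p_h-p_h)=(g'(y)-g'(y_h),y_h-\hat y_h)\le-\frac{Y^2}{L}+Ch^2Y.$$
Both $|u-\pi u|$ and $\Gamma_\Phi$ are at most $\mu(\delta)\le(1+\rho)\mu(k)$. Since $\int(u-\pi u)w=\int(u-\pi u)(w-\pi w)$, it follows that
$$\int(u_h-\pi u)\pi w+\frac{Y^2}{L}\le C\big(h^2+k\mu(k)\big)Y.\tag{3.13}$$

On an element $\tau$, write $\bar q=\pi q$. By continuity there is $b\in q(\bar\tau)$ with $\Phi(b)=\pi u$. Then $|\bar q-b|\le\delta$ and $\Gamma_\Phi=|\Phi(\bar q)-\Phi(b)|$. We claim that for every real $t$,
$$\tfrac14|W(\bar q+t)-W(\bar q)|^2\le(\Phi(\bar q+t)-\Phi(b))t+\Gamma_\Phi\min(|t|,\delta).\tag{3.14}$$
For $|t|\le\delta$ this follows at once from (2.5). For $|t|>\delta$, the ratio $(\bar q+t-b)/t$ lies in $[0,2]$. Inserting $W(b)$ and applying (2.5) twice gives
$$|W(\bar q+t)-W(\bar q)|^2\le4(\Phi(\bar q+t)-\Phi(b))t+2\Gamma_\Phi\delta,$$
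which proves the claim.

If $|\pi\zeta|<|\pi w|/2$, take $t=d$ in (3.14) and multiply by $\pi w/d\in(2/3,2)$. Otherwise, take $t=\pi w$, keep only the nonnegativity of the right side, and use
$$|u_h-\Phi(\bar q+\pi w)|\le\mu(|\pi\zeta|),\qquad|W(\bar q+d)-W(\bar q)|^2\le9|\pi\zeta|\mu(|\pi\zeta|).$$
In both cases,
$$\tfrac16|W(\bar q+d)-W(\bar q)|^2\le(u_h-\pi u)\pi w+2\Gamma_\Phi\min(|\pi w|,\delta)+4|\pi\zeta|\mu(|\pi\zeta|).$$
We integrate, using
$$\min(|\pi w|,\delta)\le\tilde w+|w-\pi w|,\qquad\mu(|\pi\zeta|)\le(1+h^{-2}|\pi\zeta|)\mu(h^2).$$
Then (3.11), (3.13) and Young's inequality give (3.12). □

We can now prove the main result. No relation between the two meshes is required.

**Theorem 3.1.** *Assume (A1)–(A3), and let $u$ and $u_h$ solve (2.2) and (2.3).*

*(i) As $h_*\to0$, we have $\|F(u_h)-\pi F(u)\|=o(h_*)$. If $j''\ge c$ a.e. in $I$, then also $\|u_h-\pi u\|=o(h_*)$.*

*(ii) If $j$ has order $r$ and $\gamma=1/(r-1)$, then*
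$$\|u_h-\pi u\|\le C\big(h_U^{\gamma+1/2}+h_*^{2\gamma}\big),\tag{3.15}$$
$$\|F(u_h)-\pi F(u)\|\le C\big(h_U^{1+\gamma/2}+h_*^{1+\gamma}\big).\tag{3.16}$$
*The constant in (ii) depends on $f$, $g$ and the solution only through $L$ and an upper bound for $\|y\|_{2,\Omega}+\|p\|_{2,\Omega}$.*

*Proof.* (i) Write $\Phi=\psi+\eta$, with $\psi$ smooth and $\|\eta'\|_{L^1(Q)}\le\epsilon$. By (3.8),
$$\Gamma_\Phi\tilde w\le C_\epsilon\delta^2|w|+2\delta\int_Q|\eta'(z)|\mathbf 1_{\{|q-z|\le\delta\}}\,dz.$$
By (3.3) and (3.11), the integral of the right side is at most $C_\epsilon k^2Y+C\epsilon k^2$. Lemma 3.4 gives $\limsup h_*^{-2}(E^2+Y^2)\le C\epsilon$. Hence $E+Y=o(h_*)$.

We have $\|F(u_h)-\pi F(u)\|\le E+\|\Gamma_W\|$ and $W\in H^1_{\rm loc}(\mathbb R)$, so Lemma 3.3 proves the first claim. If $j''\ge c$, then $\Phi$ is Lipschitz and $\Phi'\le CW'$. Thus $\|u_h-\pi u\|\le CE+\|\Gamma_\Phi\|=o(h_*)$.

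(ii) We estimate the integral in (3.12) by splitting $\Phi$ as in Lemma 2.1. By (3.9) and (3.3),
$$\int\Gamma_{\Phi_0}\tilde w\le Ck^2Y.$$
For $i\ge1$, put $s=\pm(q-z_i)$ and $\beta=\beta_i$. In view of (3.10) and (3.5), we must bound $s^{(\beta-1)/2}\tilde w$ on $\{s>2\delta\}$.

Where $s\ge t_*$, this function is at most $C|w|$. Where $2\delta<s<t_*$, every number within distance $\delta$ of $\pi q$ has $0<t_i<2s$. Therefore (2.6) and the monotonicity of $W$ give
$$s^{(\beta-1)/2}\min(|d|,\delta)\le C|W(\pi q+d)-W(\pi q)|.$$
Furthermore,
$$\tilde w\le\min(|d|,\delta)+|w-\pi w|+\min(|\pi\zeta|,\delta),\qquad s^{(\beta-1)/2}\le\delta^{(\beta-1)/2}\le k^{-1}.$$
Hence, on $\{s>2\delta\}$,
$$s^{(\beta-1)/2}\tilde w\le C|W(\pi q_h)-W(\pi q)|+C|w|+k^{-1}|w-\pi w|+|\pi\zeta|^{(1+\beta)/2}.$$
By (3.11), the right side has norm at most $C(E+Y+h^{1+\beta})$. Since $\beta\ge\gamma$ and $\mu(t)\le Ct^\gamma$, Lemma 3.4 becomes
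$$E^2+Y^2\le Ck^{1+\gamma}(E+Y)+Ch_*^{2+2\gamma}.$$
Consequently,
$$E+Y\le Ch_*^{1+\gamma}.\tag{3.17}$$
By (2.8) and Hölder's inequality,
$$\|u_h-\Phi(\pi q)\|\le C\big(E+E^{2\gamma/(1+\gamma)}\big)\le Ch_*^{2\gamma}.\tag{3.18}$$
Adding the bounds (3.7) proves (3.15) and (3.16). The data entered only through $L$, (2.4) and $\|q\|_{2,\Omega_U}$. □

The same argument controls the state and the co-state.

**Theorem 3.2.** *Under (A1)–(A3), $\|\hat p_h-p_h\|_{1,\Omega}=o(h_*)$. If $j$ has order $r$, then*
$$\|\hat p_h-p_h\|_{1,\Omega}+\|p-p_h\|_{0,\Omega}\le Ch_*^{1+\gamma}.\tag{3.19}$$
*If, in addition, $g$ is strongly convex on $L^2(\Omega)$, then*
$$\|y-y_h\|_{0,\Omega}\le Ch_*^{1+\gamma},\qquad\|\hat y_h-y_h\|_{1,\Omega}\le Ch_*^{(1+3\gamma)/2}.\tag{3.20}$$

*Proof.* The co-state estimates follow from (2.4), (3.11) and the bounds on $Y$ just proved. Strong convexity gives $\|y-y_h\|_{0,\Omega}\le CY$.

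Put $e=\hat y_h-y_h$ and $v=B^*e$, so that $\|v\|\le Ch_*^{1+\gamma}$. Then
$$c\|e\|_{1,\Omega}^2\le\int(u-u_h)v\le\|u-\pi u\|\,\|v-\pi v\|+\int\Gamma_\Phi|v|+\|\Phi(\pi q)-u_h\|\,\|v\|.$$
We use $\|u-\pi u\|\le Ck^\gamma$ in the first term and (3.18) in the last. The middle term is bounded by (3.3), (3.4), (3.9) and (3.10). This gives
$$\|e\|_{1,\Omega}^2\le Ck^{1+\gamma}\|e\|_{1,\Omega}+Ch_*^{1+3\gamma}.$$
Since $2+2\gamma\ge1+3\gamma$, (3.20) follows. □

## 4. Global Superconvergence by Recovery

Let $R_h$ be a linear operator from $L^2(\Omega_U)$ to the continuous piecewise linear functions on $T_U^h$. We require that, for every element $\tau$,
$$R_hv=v\text{ on }\tau\ \text{ if $v$ is affine on }\omega_\tau,\qquad\|R_hv\|_{L^\infty(\tau)}\le C\|\pi v\|_{L^\infty(\omega_\tau)}.\tag{4.1}$$
The least-squares patch recovery of [5, 13] has these properties when its local problems are uniformly well posed. This is the case on uniform meshes with suitably enlarged boundary patches. The second property implies $R_hv=R_h\pi v$ and $\|R_hv\|\le C\|v\|$.

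**Theorem 4.1.** *Assume (A1)–(A3) and (4.1). Then $\|R_hF(u_h)-F(u)\|=o(h_*)$. If $j''\ge c$ a.e., then also $\|R_hu_h-u\|=o(h_*)$. If $j$ has order $r$, then*
$$\|R_hu_h-u\|\le C\big(h_U^{\gamma+1/2}+h_*^{2\gamma}\big),\qquad\|R_hF(u_h)-F(u)\|\le C\big(h_U^{1+\gamma/2}+h_*^{1+\gamma}\big).\tag{4.2}$$

*Proof.* By (4.1), $|R_h\Psi(q)-\Psi(q)|\le C\Lambda_\Psi$. Therefore
$$\|R_h\Psi(\pi q_h)-\Psi(q)\|\le C\|\Psi(\pi q_h)-\pi\Psi(q)\|+C\|\Lambda_\Psi\|.$$
Take $\Psi=\Phi$ or $\Psi=W$, and apply Theorem 3.1 and Lemma 3.3. □

Asymptotic exactness also requires a lower bound for the error.

**Lemma 4.1.** *Let $T_U^h$ be quasi-uniform, let $u$ be nonconstant, and let $\Psi\in\{\Phi,W\}$. Then*
$$\liminf_{k\to0}k^{-1}\|\Psi(q)-\pi\Psi(q)\|>0.$$
*The lower limit is infinite if $\Psi(q)\notin H^1(\Omega_U)$.*

*Proof.* Let $v\in H^1(\Omega_U)$, and let $x_\tau$ be the centroid of $\tau$. Poincaré's inequality gives
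$$\|v-\pi v-(\pi\nabla v)\cdot(x-x_\tau)\|_{0,\tau}\le Ck\|\nabla v-\pi\nabla v\|_{0,\tau}.$$
By scaling, $\|(\pi\nabla v)\cdot(x-x_\tau)\|_{0,\tau}\ge ck\|\pi\nabla v\|_{0,\tau}$. Since $\pi\nabla v\to\nabla v$ in $L^2$,
$$\liminf_{k\to0}k^{-1}\|v-\pi v\|\ge c\|\nabla v\|.$$

Apply this to $v_m=\Psi_m(q)$, where $\Psi_m(s)=\Psi(0)+\int_0^s\min(\Psi'(t),m)\,dt$. The increments of $\Psi_m$ do not exceed those of $\Psi$. The identity
$$\|v-\pi v\|_{0,\tau}^2=\frac1{2|\tau|}\int_\tau\int_\tau|v(x)-v(x')|^2\,dx\,dx'$$
therefore gives $\|v_m-\pi v_m\|\le\|\Psi(q)-\pi\Psi(q)\|$. Thus the lower limit is at least $c\sup_m\|\nabla v_m\|$.

Now $v_m\to\Psi(q)$ uniformly. This limit is nonconstant, since $F$ is strictly increasing, so the supremum is positive. If it is finite, weak compactness gives $\Psi(q)\in H^1(\Omega_U)$. □

Define the effectivity indices
$$\kappa=\frac{\|R_hu_h-u_h\|}{\|u-u_h\|},\qquad\kappa_F=\frac{\|R_hF(u_h)-F(u_h)\|}{\|F(u)-F(u_h)\|}.$$
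The first belongs to the estimator of [5]. The second estimator requires one additional evaluation of $F$ per element. For $j(v)=|v|^r$, we have $F(v)=|v|^{r/2-1}v$ up to an affine transformation, which does not affect $\kappa_F$.

**Theorem 4.2.** *Assume (A1)–(A3) and (4.1). Let $T_U^h$ be quasi-uniform, $h\le Ch_U$, and $u$ nonconstant. As $h_U\to0$, the following hold.*

*(i) $\kappa_F\to1$. If $j$ has order $r$, then $\kappa_F=1+O(h_U^{\gamma/2})$.*

*(ii) If $j$ has order $r<3$, then $\kappa=1+O(h_U^{\gamma-1/2})$.*

*(iii) If $j''\ge c$ a.e., or if $j$ has order 3 and $u\notin H^1(\Omega_U)$, then $\kappa\to1$.*

*Proof.* The triangle inequality and the best approximation property of $\pi$ give
$$|\kappa-1|\le\frac{\|R_hu_h-u\|}{\|u-\pi u\|},\qquad|\kappa_F-1|\le\frac{\|R_hF(u_h)-F(u)\|}{\|F(u)-\pi F(u)\|}.$$
By Lemma 4.1, both denominators are at least $ch_U$ for small $h_U$. Theorem 4.1 bounds the numerators, and for $r<3$ we have $2\gamma>\gamma+1/2>1$. In the remaining case, $r=3$ and $u\notin H^1$, the first numerator is $O(h_U)$ while $\|u-\pi u\|/h_U\to\infty$. □

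**Remark 4.1.** Let $G_h$ be a linear gradient recovery operator with $\|G_hv_h\|_{0,\Omega}\le C\|v_h\|_{1,\Omega}$ on $V^h$. If $j$ has order $r$, then (3.19) gives
$$\|G_hp_h-\nabla p\|_{0,\Omega}\le\|G_h\hat p_h-\nabla p\|_{0,\Omega}+Ch_*^{1+\gamma}.$$
The first term concerns only the linear elliptic equation, and the second is $o(h_*)$ for every $r$. By (3.20), the corresponding second term for the state is $o(h_*)$ if $g$ is strongly convex and $r<4$.

## 5. Examples

The examples in this section are treated analytically. Fix $r>2$, and let
$$\Omega=(-2,2)^n,\quad\Omega_U=(-1,1)^n,\quad I=[0,\infty),\quad j(v)=v^r/r,\quad g(y)=\tfrac12\|y-y_0\|_{0,\Omega}^2.$$
The differential operator is $-\Delta$, and $B$ is extension by zero. Then $\Phi(s)=s_+^\gamma$, and $W$ is a multiple of $s_+^{(1+\gamma)/2}$.

For any $p\in C_0^\infty(\Omega)$, choose
$$u=(-p)_+^\gamma|_{\Omega_U},\qquad f=-Bu,\qquad y_0=\Delta p.$$
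Then (2.2) holds with $y=0$. We divide $\Omega$ into cubes of side $1/N$, with $N$ a large integer, and use the standard Kuhn triangulation of each cube. The control mesh is its restriction to $\Omega_U$, so $h=h_U$.

**Example 1.** Choose $p=-x_1$ on $\Omega_U$. Then $q=x_1$, and the free boundary is flat and resolved by the mesh. We claim that, for small $h$,
$$\|u_h-\pi u\|\ge ch^{\gamma+1/2},\qquad\|F(u_h)-\pi F(u)\|\ge ch^{1+\gamma/2},\qquad\|y-y_h\|_{0,\Omega}\ge ch^{1+\gamma}.\tag{5.1}$$

Put $\bar u=\Phi(\pi q)$. By concavity, $\bar u\ge\pi u$ everywhere. On the slab $0<x_1<1/N$, strict concavity and scaling give $\Gamma_\Phi\ge ch^\gamma$ and $\Gamma_W\ge ch^{(1+\gamma)/2}$. Hence
$$\|\Gamma_\Phi\|\ge ch^{\gamma+1/2},\qquad\|\Gamma_W\|\ge ch^{1+\gamma/2},\qquad\int(\bar u-u)\ge ch^{1+\gamma}.\tag{5.2}$$

Next, $|u_h-\bar u|\le|\pi q|^{\gamma-1}|d|$ and $|\pi q|\ge c\max(|x_1|,h)$. The trace inequality on the sections $x_1=\text{const}$ gives $\int|x_1|^{\gamma-1}w^2\le C\|w\|_1^2$. By Jensen's inequality on each element and (3.11),
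$$\int|\pi q|^{\gamma-1}d^2\le C(Y^2+h^{3+\gamma}).$$
The weight $|\pi q|^{\gamma-1}$ has bounded integral and is at most $Ch^{\gamma-1}$. Together with (3.17), this gives
$$\|u_h-\bar u\|_{L^1(\Omega_U)}\le C(Y+h^{(3+\gamma)/2}),\qquad\|u_h-\bar u\|\le Ch^{(1+3\gamma)/2}=o(h^{\gamma+1/2}).\tag{5.3}$$
The first two claims in (5.1) follow from (5.2), (5.3) and $E=O(h^{1+\gamma})$.

For the third, take $\phi\in C_0^\infty(\Omega)$ equal to 1 on $\Omega_U$, with elliptic projection $\hat\phi_h$. Here $Y=\|y_h\|_{0,\Omega}$, and
$$\int(u_h-u)=(B(u_h-u),\phi-\hat\phi_h)-(y_h,\Delta\phi)\le C(h^2+Y).$$
With (5.2) and (5.3), we obtain $ch^{1+\gamma}\le C(Y+h^{(3+\gamma)/2})$. Since $\gamma<1$, the claim follows.

**Example 2.** In Example 1, let $n=1$ and $r>3$, so that $\gamma<1/2$. Let $R_h$ be the least-squares recovery of [5]. Its value at an interior node is the mean of the two adjacent cell values. We show that
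$$\lim_{h\to0}\kappa>1.\tag{5.4}$$
Thus Theorem 4.2(ii) does not extend to any $r>3$.

By (5.1), (5.3) and the stability of $R_h$, we may replace $u_h$ by $\bar u$ in the limit. On $(ih,(i+1)h)$ we have $\bar u=h^\gamma U_i$, where $U_i=(i+\frac12)_+^\gamma$. Put $J_i=U_i-U_{i-1}$.

Apart from the factor $h^{2\gamma+1}$, an interior cell contributes the following amounts to the squared estimator and the squared error:
$$\eta_i^2=\frac{J_i^2-J_iJ_{i+1}+J_{i+1}^2}{12},\qquad e_i^2=\int_i^{i+1}(x_+^\gamma-U_i)^2\,dx.$$
Both are $O(i^{2\gamma-2})$ as $i\to\infty$, and hence summable. The boundary cells contribute $O(h^3)$ before scaling. Therefore
$$\lim_{h\to0}\kappa^2=\sum_{i\ge-1}\eta_i^2\Big/\sum_{i\ge0}e_i^2.$$

We have $\eta_{-1}^2=J_0^2/12$ and $\eta_0^2\ge J_0^2/16$. As $\gamma<1/2$,
$$e_0^2\le J_0^2\int_0^1(\sqrt{2x}-1)^2dx=\Big(2-\frac{4\sqrt2}{3}\Big)J_0^2<\frac7{48}J_0^2\le\eta_{-1}^2+\eta_0^2.$$

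For $i\ge1$, put $m=i+\frac12$, and define $S_1,S_2$ by
$$(m\pm t)^\gamma-m^\gamma=\pm S_1(t)-S_2(t),\qquad0\le t\le1.$$
By the binomial series, $S_1(t)/t$ and $S_2(t)/t^2$ have nonnegative Taylor coefficients. Hence $0\le S_l(t)\le t^lS_l(1)$ for $l=1,2$. Since $J_i=S_1(1)+S_2(1)$ and $J_{i+1}=S_1(1)-S_2(1)$,
$$e_i^2=2\int_0^{1/2}(S_1^2+S_2^2)\,dt\le\frac{S_1(1)^2}{12}+\frac{S_2(1)^2}{80}\le\frac{S_1(1)^2+3S_2(1)^2}{12}=\eta_i^2.$$
Summation proves (5.4). In the same example, $\kappa_F=1+O(h^{\gamma/2})$ by Theorem 4.2(i).

**Example 3.** The term $h_*^{2\gamma}$ dominates (3.15) when $r>3$. We show that it is needed in any estimate that is uniform over bounded data.

Let $n=1$, and fix a nonzero $\psi\in C_0^\infty(0,1)$ with $\psi\ge0$. On each cell $(ih,(i+1)h)\subset\Omega_U$ with $i$ even, set $p=-h^2\psi(x/h-i)$. Set $p=0$ elsewhere. Then $\|p\|_{2,\Omega}$, $\|f\|_{0,\Omega}$ and $\|y_0\|_{0,\Omega}$ are bounded independently of $h$, so (3.17) holds uniformly.

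Since $p$ vanishes at all nodes, $\hat p_h=0$ and $u_h=\Phi(\pi w)$. Thus
$$\|u_h(\cdot+h)-u_h\|_{L^2(-1,1-h)}\le C(h\|w\|_1)^\gamma\le Ch^{\gamma(2+\gamma)}=o(h^{2\gamma}).$$
On the other hand, $\pi u$ alternates between $0$ and $h^{2\gamma}\int_0^1\psi^\gamma\,dx$. It follows that $\|u_h-\pi u\|\ge ch^{2\gamma}$ for small $h$.

## 6. Conclusions and Discussions

The estimate (1.3) is the case $r=2$ of a family of estimates for degenerate convex costs, none of which needs a condition on the active set. For nonconstant controls, quasi-uniform control meshes and $h\le Ch_U$, the value $r=3$ is the threshold for asymptotic exactness of the usual recovery estimator. In the variable $F(u)$ there is no such threshold.

Some questions remain. At $r=3$ we have proved $\kappa\to1$ only when $u\notin H^1$. The bound (3.20) gives superconvergence of the state gradient only for $r<4$, and we have not shown that it is sharp. Theorem 4.2 does not cover strongly graded control meshes, although Theorems 3.1, 3.2 and 4.1 do. Finally, $j$ does not depend on $x$ and $g'$ is globally Lipschitz, so the discontinuous shifts and the quartic state cost in the computations of [5] are outside our assumptions.
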